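# The Value of Foresight in Routing and Cache Retention for Multi-Turn LLM Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers for multi-turn AI agents use forecasts of tool delays, response lengths and remaining turns to decide where a session runs and how long its key–value (KV) cache is kept. We determine how much throughput such foresight can be worth. In our model every session must be completed, sessions may be held in a queue, and each server has hard computation and memory limits. Sessions are arbitrary but fixed in advance, have bounded length, and are individually small relative to a server. The scheduler sees only their requirements for the current epoch. On identical servers, a randomized policy with no workload model asymptotically attains a fraction $1-1/\mathrm e$ of the throughput of a clairvoyant scheduler. No policy can guarantee more, even if sessions are drawn independently from a known distribution. With $K$ server classes, the optimal competitive ratio is $\ln K+\Theta(\ln\ln K)$, even when servers differ only in their capacities. For such servers, routing alone and retention alone each have a constant ratio, so the logarithm is caused by their interaction. For independent finite-state Markov sessions, the same method is asymptotically optimal among nonanticipative policies without knowing the transition law. The server size required by these guarantees does not grow with the number of servers or sessions.

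## 1. Introduction

An AI agent alternates between calls to a large language model (LLM) and calls to external tools. While a tool runs, the KV cache of the conversation occupies GPU memory. Releasing that memory lets other sessions run, but the context must then be recomputed. Moving the session to another server has the same cost. Admission, routing and retention therefore draw on the same two resources.

Miao et al. (2026) formulate these three decisions as one control problem. Given the law of the workload, they solve a fluid linear program, interpret its solution through server-specific prices for computation and memory, and prove asymptotic optimality over a fixed horizon. Their deployed controller, PARK, replaces the known law by online estimates. It performs well in experiments but has no performance guarantee.

Two issues remain. An operator rarely knows the law of the workload. Moreover, a scheduler with better information, such as progress reports from tools, could outperform the best policy that knows only that law. Both issues are addressed by one question:

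> *What fraction of the throughput of a scheduler that knows the entire future can be secured, under server-specific computation and memory limits, by a scheduler that has no model of the workload?*

We answer it for large servers and long backlogs of sessions of bounded length, all of which must be completed. Our contributions are the following.

- **The exact value of foresight on identical servers.** The optimal competitive ratio is $\mathrm e/(\mathrm e-1)$. In this regime, perfect knowledge of every tool delay, response and session length adds at most $58.2\%$ to the throughput of a model-free policy, and some workloads attain this bound.

- **The cost of coupling routing and retention.** With $K$ server classes the optimal ratio lies between $\ln K+\ln\ln K+o(1)$ and $\ln K+(2+o(1))\ln\ln K$. The lower bound uses servers that differ only in capacity. On such servers the ratio is bounded by an absolute constant if sessions have no idle periods.

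- **A policy that respects hard capacities.** We convert any finite library of single-session rules into a cluster policy that nearly attains the fluid value of their best mixture. It never exceeds a capacity and completes every session. For accuracy $O(\varepsilon)$, each server needs room for $\varepsilon^{-2}\ln(2KH^2/\varepsilon)$ sessions, where $H$ bounds the length of one session.

- **Optimality without a known law.** With a larger library, the policy keeps its worst-case ratio and is also asymptotically optimal among nonanticipative policies for independent finite-state Markov sessions with unknown transitions.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 studies one session at fixed prices. Section 5 presents the policy and its guarantees, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the electronic companion.

## 2. Related Literature

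**Agent serving and cache management.** InferCept (Abhyankar et al. 2024) and Continuum (Li et al. 2025) use estimated waiting times to decide whether a cache should survive a tool call. Later systems build predictors of tool latency (Jaiswal et al. 2026) or read progress from the running tool (Liu et al. 2026). Within our model, we bound the throughput that any such signal can add.

**Optimization and stochastic control for LLM inference.** The closest work is Miao et al. (2026). We take from it the two resource constraints, the distinction between warm and cold routes, and the use of endpoint prices. Wu et al. (2026) study routing and eviction together, but their competitive bounds concern eviction on one worker. Gao et al. (2026) analyze hit ratios under stochastic multi-turn traffic. Valse et al. (2026) show that greedy first-come, first-served admission with least-recently-used eviction has the stability limit of a server without a cache, and they give sufficient stability conditions for session caps. Ao et al. (2026) use rate-limited admission against congestion caused by memory growth. To our knowledge, no earlier result gives a tight comparison with the clairvoyant optimum for admission, routing and retention together.

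**Online algorithms and resource allocation.** The retention rule of Section 4.2 is the randomized ski-rental rule of Karlin et al. (1994). With several classes, one session faces a task system (Borodin et al. 1992) on a weighted star. Our rule for it follows the primal–dual approach of Bansal et al. (2012). The added difficulty is that switching costs grow with the context, which calls for a different potential. Our lower bound embeds the parking permit problem of Meyerson (2005) in the tool delays. The constants $S_K$, and the idea of obtaining them by nesting ski-rental instances, are due to Coester and Turoczy (2026).

The cluster policy combines three established devices: approximate price oracles for packing problems (Plotkin et al. 1995), re-solving on samples of doubling size (Agrawal et al. 2014), and random starting delays (Leighton et al. 1994). Babaioff et al. (2022) give a related reduction from hard to expected capacity for cloud jobs with reported distributions.

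## 3. Model and Decision Problem

### 3.1 Endpoints, Classes, and Session Traces

Time is divided into epochs. Endpoint $e$ has execution capacity $B_e>0$ per epoch and memory capacity $G_e>0$. The fleet is partitioned into $K$ *classes*. Endpoints in one class have the same ratio $G_e/B_e$, and a session has the same requirements on all of them. Identical servers form a single class. Let $B^k$ and $G^k$ be the total capacities of class $k$.

A session is described by a *trace* of at most $H$ steps. Each step is *active* or *idle*, and the first and last are active. A maximal run of active steps is a *turn*, and a maximal run of idle steps is a *gap*. For each class $k$, step $t$ specifies:

- its execution work $w_{t,k}\ge0$, which is zero if the step is idle;
- its memory footprint $m_{t,k}\ge0$;
- the work $r_{t,k}$ needed to rebuild the context accumulated through step $t$.

We assume $r_{0,k}=0$, $r_{1,k}>0$, and

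$$r_{t-1,k}\le r_{t,k}\le r_{t-1,k}+w_{t,k}.\tag{3.1}$$

Thus contexts only grow, and recomputing tokens costs no more than processing them the first time. The linear-plus-quadratic cost profile in Miao et al. (2026) satisfies (3.1). A step may also carry a label, such as a state or a forecast.

A *batch* is a finite set of sessions, all available at the start. Traces are arbitrary, but they are fixed in advance and do not depend on the schedule.

### 3.2 Decisions and Capacity Constraints

In each epoch the scheduler does the following for every unfinished session.

1. **Observe.** It sees the data of the session's current step $t$. It does not see later steps or whether any exist.
2. **Place.** It assigns the session to one endpoint or to none. Assigning it to a class-$k$ endpoint at which it was not placed in the preceding epoch uses $r_{t-1,k}$ units of execution there. Assigning it to none evicts its cache.
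3. **Advance or hold.** An idle step always passes. An active step passes only if the session is placed and the scheduler executes it. Otherwise the session is *held*.

A step that passes at a class-$k$ endpoint uses execution $w_{t,k}$ and memory $m_{t,k}$. A session held there uses memory $m_{t-1,k}$, with $m_{0,k}=0$. Total use at endpoint $e$ may not exceed $B_e$ or $G_e$ in any epoch.

An instance has *scale* $n$ if, for every step and every endpoint $e$ of every class $k$,

$$r_{t-1,k}+w_{t,k}\le B_e/n,\qquad m_{t,k}\le G_e/n.\tag{3.2}$$

Large $n$ is the regime studied by Miao et al. (2026).

### 3.3 The Clairvoyant Benchmark

Let $T$ be the number of epochs a policy takes to complete the batch. Let $T^\star$ be the minimum over all schedules, chosen with full knowledge of the traces. Every schedule produces the same turns and tokens, so $T^\star/T$ is the policy's share of clairvoyant throughput.

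Define $\rho_K$ as the infimum of the numbers $\rho$ with the following property. For each $H$ there is an $n$ such that, on every $K$-class fleet, some nonanticipative policy satisfies

$$\mathbb E\,T\le\rho\,T^\star+C$$

for all batches of scale $n$, with $C$ independent of the batch.

**Remark 3.1.** Our formulation differs from that of Miao et al. (2026) in three ways. We hold sessions instead of rejecting them, as PARK does. We observe the current epoch's requirements before placing a session. Finally, a session's future does not depend on its route.

## 4. Resource Prices and Single-Session Rules

### 4.1 The Fluid Linear Program

A *plan* for session $i$ is a sequence $x_t\in\{0,1,\dots,K\}$, with $x_0=0$ and $x_t\ne0$ on active steps. It gives the class that holds the session at each step, where $0$ means evicted. A *stay* is a maximal run of steps in one class. The *usage* $v(i,x)\in\mathbb R^{2K}_+$ has, for each $k$, the two coordinates

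$$\frac1{B^k}\sum_{t:x_t=k}\bigl(w_{t,k}+r_{t-1,k}\mathbf 1\{x_{t-1}\ne k\}\bigr),\qquad \frac1{G^k}\sum_{t:x_t=k}m_{t,k}.$$

A *rule* $\pi$ chooses $x_t$ from the first $t$ steps of the trace and private randomness. Write $\bar v_i(\pi)$ for its expected usage on session $i$, and extend this notation linearly to mixtures. For a finite library $\Lambda$ of rules and a set $I$ of sessions, the fluid program is

$$V(I)=\min_{\mu}\Bigl\|\sum_{i\in I}\bar v_i(\mu)\Bigr\|_\infty,\tag{4.1}$$

where $\mu$ ranges over distributions on $\Lambda$. We write $V$ when $I$ is the whole batch.

A vector $p\in\mathbb R^{2K}_{>0}$ gives a plan the cost $\langle p,v(i,x)\rangle$. Dividing its coordinates by $B^k$ and $G^k$ gives the unit prices $\lambda_k$ of execution and $\gamma_k$ of memory. A rule is *$\rho$-competitive at $p$* if its expected cost on each trace is at most $\rho$ times that of the cheapest plan.

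Fix $0<\varepsilon\le1/10$. Let $\mathcal P$ be the set of price vectors whose coordinates are positive multiples of $\varepsilon/(2K)$ and sum to at most $1+\varepsilon$.

**Lemma 4.1.**

(a) *A feasible schedule that serves a set of sessions within $T$ consecutive epochs induces plans $x_i$ with $\|\sum_iv(i,x_i)\|_\infty\le T$.*

(b) *Suppose that for every $p\in\mathcal P$ the library contains a rule that is $\rho$-competitive at $p$ on the traces of the batch. Then $V\le(1+\varepsilon)\rho\,\|\sum_iv(i,x_i)\|_\infty$ for all plans $x_i$. In particular, $V\le(1+\varepsilon)\rho\,T^\star$.*

It therefore suffices, at the fluid level, to serve one session well at given prices.

### 4.2 How Long Should an Idle Cache Be Kept?

Let $K=1$. At the start of a gap, let $c=\lambda_1r_{t,1}$ be the price of a rebuild. Draw $\zeta\in[0,1]$ with density $\mathrm e^\zeta/(\mathrm e-1)$. Keep the cache as long as the memory charges of this gap, including the current step, total at most $\zeta c$.

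**Proposition 4.2** (after Karlin et al. 1994). *This rule is $U_1$-competitive at every price vector, where $U_1=\mathrm e/(\mathrm e-1)$.*

For a cache of constant size $m$, rebuild work $r$ and idle age $a$, the rule evicts when $\zeta r/(ma)$ falls below $\gamma_1/\lambda_1$. This resembles PARK's index of reuse value per byte-epoch, with the forecast waiting time replaced by $a/\zeta$.

### 4.3 When Should a Session Migrate?

Let $K\ge2$, and define

$$Q(z)=\int_0^z\frac{\mathrm e^x-1-x}{x}\,dx=\sum_{j\ge2}\frac{z^j}{j\cdot j!}.$$

Let $z,\theta>0$ be the unique solutions of $Q(z)=z\ln K$ and $Q(\theta)=KQ(z)$, and put

$$U_K=\theta\Bigl(1+\frac1{\ln K}\Bigr).$$

Write $c_{t,k}=\lambda_kr_{t,k}$ for the price of the context in class $k$. The part of a step's cost that does not add to this price is

$$s_{t,k}=\lambda_kw_{t,k}+\gamma_km_{t,k}-(c_{t,k}-c_{t-1,k}),$$

which is nonnegative by (3.1). The rule keeps a credit for each class, starting from $b_{0,k}=0$:

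$$b_{t,k}=(b_{t-1,k}-s_{t,k}+a_t)^+,\qquad y_{t,k}=\frac{Q(\theta b_{t,k}/c_{t,k})}{Q(\theta)}.\tag{4.2}$$

On idle steps $a_t=0$. On active steps $a_t\ge0$ is the least number for which $\sum_{k\ge1}y_{t,k}=1$. Put $y_{t,0}=1-\sum_{k\ge1}y_{t,k}$, and let $y_0$ be concentrated on $0$.

A session in position $k\in\{0,\dots,K\}$ leaves with probability $(1-y_{t,k}/y_{t-1,k})^+$. If it leaves, it moves to $k'$ with probability proportional to $(y_{t,k'}-y_{t-1,k'})^+$.

**Theorem 4.3.** *This rule is $U_K$-competitive at every price vector, and $U_K=\ln K+(2+o(1))\ln\ln K$.*

The same credits govern routing and retention. Serving a step adds credit to every class. Rent drains it, which leads to eviction during gaps and to migration during turns. Growth of the context dilutes it, so a longer context needs more evidence before it moves.

Without gaps, the dependence on $K$ disappears when servers differ only in capacity.

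**Proposition 4.4.** *For traces without idle steps whose requirements do not depend on the class, there is a $96$-competitive rule at every price vector, for every $K$.*

## 5. A Model-Free Policy and Its Guarantees

### 5.1 The Sample-and-Pace Policy

Program (4.1) depends on unknown traces and controls only total usage. We handle the first difficulty by sampling: a completed session reveals its trace, so every rule can be evaluated on it afterwards. We handle the second by random starting times, which spread usage evenly across epochs. Set

$$\varphi=\frac{\varepsilon}{KH},\qquad J=\Bigl\lceil\log_2\frac1\varphi\Bigr\rceil,\qquad \beta=\frac{H}{\varepsilon n}\ln\frac{4K|\Lambda|}{\varphi},\qquad \Delta=(2J+1)H+6J\beta .$$

A small share of the sessions is finished by a simple procedure, the *sweep*. It keeps no idle caches and budgets a rebuild for every active step. In each epoch it offers each waiting active step to a class $k$ minimizing

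$$(r_{t-1,k}+w_{t,k})/B^k+m_{t,k}/G^k.\tag{5.1}$$

The step is executed at any endpoint of that class with room, and is held if there is none.

> **Algorithm 1. Sample-and-pace policy**
>
> Give each session an independent stage number, equal to $0$ with probability $2^{-J}$ and to $\ell\in\{1,\dots,J\}$ with probability $q_\ell=2^{\ell-1-J}$. Complete stage $0$ by the sweep. Then, for $\ell=1,\dots,J$:
>
> 1. **Plan.** Let $I_{<\ell}$ be the sessions of earlier stages. Find a mixture $\mu_\ell$ attaining $V(I_{<\ell})$, with a fixed tie-breaking rule. Set $\tau_\ell=\lceil(1+7\varepsilon)(V(I_{<\ell})+2\beta)\rceil$.
> 2. **Draw.** Each stage-$\ell$ session independently draws a rule from $\mu_\ell$, a uniform starting epoch in $\{1,\dots,\tau_\ell\}$, and a home endpoint in each class $k$, choosing $e$ with probability $B_e/B^k$.
> 3. **Run.** From its starting epoch, a session advances one step per epoch, placed at its home in the class chosen by its rule (or evicted, if the rule says so). If the placements proposed for an endpoint would exceed either capacity, all sessions proposed for it are evicted and *set aside*.
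> 4. **Finish.** After $\tau_\ell+H-1$ epochs, complete the sessions set aside by the sweep.

With one class, a session never changes endpoint outside the sweeps.

### 5.2 Performance Guarantee

**Assumption 5.1.** The instance has scale $n\ge\varepsilon^{-2}\ln(2KH^2/\varepsilon)$.

**Theorem 5.2.** *Under Assumption 5.1, for any finite library and any batch, Algorithm 1 is nonanticipative, satisfies every capacity constraint, completes every session, and has*

$$\mathbb E\,T\le(1+21\varepsilon)V+\Delta .$$

The *price library* consists of the rules of Proposition 4.2 (if $K=1$) or Theorem 4.3 (if $K\ge2$), one for each $p\in\mathcal P$. For fixed $K$ its size is polynomial in $1/\varepsilon$.

**Theorem 5.3** (Guarantee against a clairvoyant scheduler). *Under Assumption 5.1, Algorithm 1 with the price library satisfies, for every batch,*

$$\mathbb E\,T\le(1+25\varepsilon)\,U_K\,T^\star+(3+36\varepsilon K)\,JH .$$

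Neither the required scale nor the additive term depends on the number of sessions or endpoints. For fixed $K$, the additive term is a logarithmic number of session lengths.

### 5.3 Unknown Laws, Forecasts, and Arrivals over Time

Enlarging the library cannot increase $V$, and it affects $\Delta$ only through $\ln|\Lambda|$. Rules designed for a particular workload can therefore be added without weakening the ratio in Theorem 5.3.

**Corollary 5.4.** *Let Assumption 5.1 hold.*

(a) **Unknown Markov law.** *Suppose traces are independent paths of one Markov chain that terminates within $H$ steps. Its state is observed, lies in a known finite set $\mathcal S$, and determines the step's data, including $r_{t-1}$. Add to the library all rules of the form $x_t=\pi(\text{state},x_{t-1})$, of which there are at most $(K+1)^{(K+1)|\mathcal S|}$. Then*

$$\mathbb E\,T\le(1+25\varepsilon)\,\mathbb E\,T'+2\Delta,$$

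*where $T'$ is the completion time of any nonanticipative policy, including one that knows the chain.*

(b) **Gap forecasts.** *Let $K=1$, and suppose the first step of each gap is labeled with a forecast of the sum of $m_{t,1}$ over that gap. One can add $|\mathcal P|$ rules so that $\mathbb E\,T\le(1+25\varepsilon)T^\star+\Delta$ whenever all forecasts are correct.*

(c) **Arbitrary arrivals.** *Suppose sessions arrive at times fixed in advance, and some schedule completes each within $D$ epochs of its arrival. Multiply all capacities by $(1+25\varepsilon)U_K/(1-\varepsilon)$. Run Algorithm 1 with the price library in rounds, each serving the arrivals of the preceding round, with an empty round lasting one epoch. Then every round has expected length at most $(D+\Delta)/\varepsilon$.*

Part (a) concerns information rather than computation, since its library is exponentially large. Part (b) shows that on identical large servers, once the current gap is known, forecasts of response lengths or remaining turns add no further asymptotic throughput.

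## 6. Lower Bounds and the Optimal Ratio

Following Coester and Turoczy (2026), let

$$S_1=1,\qquad S_{k+1}=\frac{S_k}{1-\mathrm e^{-S_k}}.$$

Then $S_2=\mathrm e/(\mathrm e-1)$ and $S_3\approx1.99$. Their Lemma 10 states that $S_K=\ln K+\ln\ln K+o(1)$.

**Theorem 6.1.** *Fix $K\ge1$ and $\rho<S_{K+1}$. There is a distribution over traces of bounded length, with requirements that do not depend on the class, that has the following property. For every $n$ there is a $K$-class fleet of scale $n$ on which, for batches of $N$ independent sessions, every nonanticipative policy satisfies*

$$\liminf_{N\to\infty}\frac{\mathbb E\,T}{\mathbb E\,T^\star}>\rho .$$

*This holds even if the policy knows the distribution. For $K=1$, any prescribed fleet can be used after rescaling the requirements.*

Together with the upper bounds, this answers the question of Section 1.

**Theorem 6.2** (The value of foresight).

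(a) *$\rho_1=\mathrm e/(\mathrm e-1)$.*

(b) *$S_{K+1}\le\rho_K\le U_K$ for every $K$, so $\rho_K=\ln K+\Theta(\ln\ln K)$. The same bounds hold when requirements do not depend on the class. If in addition there are no idle steps, the ratio is at most $96$.*

(c) *Suppose requirements do not depend on the class, the number of classes is unrestricted, and the ratios $G_e/B_e$ differ by a factor of at most $\kappa$. Then the optimal ratio is $(1+o(1))\ln\ln\kappa$ as $\kappa\to\infty$.*

**Why the two decisions are harder together.** A memory-rich server charges more for a rebuild but can carry a cache through longer gaps. Routing a turn to it amounts to buying a lease that lasts until the next sufficiently long gap. With $K$ classes the router must choose among $K$ leases without knowing how many turns each will cover. Part (c) shows that the resulting loss grows very slowly with the diversity of the hardware.

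## 7. Conclusion

On large identical servers, a policy with no workload model secures a fraction $1-1/\mathrm e$ of clairvoyant throughput, and this is the best possible guarantee. With $K$ classes the best fraction is asymptotic to $1/\ln K$. Both are attained by pricing resources, treating sessions separately, and pacing admissions from a random sample.

The results are asymptotic, and the constants in Theorem 5.3 are too large to certify present deployments. The model excludes shared prefixes, partial eviction and cache transfer. The exact value of $\rho_K$ for $K\ge2$ remains open, as does the optimal ratio for servers that hold only a few sessions.

## References

Abhyankar R, He Z, Srivatsa V, Zhang H, Zhang Y (2024) InferCept: Efficient intercept support for augmented large language model inference. *ICML*.

Agrawal S, Wang Z, Ye Y (2014) A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).

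Ao R, Dong J, Luo G, Simchi-Levi D (2026) Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.

Babaioff M, Lempel R, Lucier B, Menache I, Slivkins A, Wong SCW (2022) Truthful online scheduling of cloud workloads under uncertainty. arXiv:2203.01213.

Bansal N, Buchbinder N, Naor J (2012) A primal-dual randomized algorithm for weighted paging. *Journal of the ACM* 59(4).

Bansal N, Gupta A, Krishnaswamy R, Pruhs K, Schewior K, Stein C (2015) A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*.

Borodin A, Linial N, Saks M (1992) An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39(4).

Coester C, Turoczy A (2026) Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262.

Gao C, Simchi-Levi D, Yao H (2026) Improving hit ratios in LLM serving: From descriptive characterization to prescriptive optimization. arXiv:2609.02027.

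Jaiswal S, et al. (2026) TripleKV: Predict, prefetch, protect. KV cache management for AI agents. arXiv:2611.25112.

Karlin A, Manasse M, McGeoch L, Owicki S (1994) Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11(6).

Leighton T, Maggs B, Rao S (1994) Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14(2).

Li H, et al. (2025) Continuum: Efficient and robust multi-turn LLM agent scheduling with KV cache time-to-live. arXiv:2511.02230.

Liu Y, Zhang Y, Li F, Zhang H (2026) Ask the tool, don't guess: Agent tool calls hold their progress, and the serving system should read it. arXiv:2609.18849.

Meyerson A (2005) The parking permit problem. *FOCS*.

Miao S, Nie T, Zhou Y, Yuan S, Lu Y, Zhu Y (2026) Routing and cache retention for multi-turn LLM inference: Theory and implementation. arXiv:2611.34584.

Plotkin S, Shmoys D, Tardos É (1995) Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20(2).

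Valse A, Samani M, Jannesari A (2026) Prefix-cache thrashing: Stability limits and admission control in LLM agent serving. arXiv:2612.29390.

Wu F, Silwal S, Zhang Q (2026) Randomization boosts KV caching, learning balances query load: A joint perspective. arXiv:2601.18999.

---

# Electronic Companion

## EC.1. Proofs for prices and single-session rules

### EC.1.1. The fluid bound

*Proof of Lemma 4.1.* (a) Let $x_t$ be the class at which the session is placed in the epoch when step $t$ passes, or $0$ if it is not placed. Suppose $t\ge2$ and $x_t=k\notin\{0,x_{t-1}\}$. Then the session was newly placed at a class-$k$ endpoint while its current step was $t$, so it used $r_{t-1,k}$ there. For $t=1$ the rebuild term is zero. The schedule thus consumes at least the usage of these plans, while class $k$ supplies at most $TB^k$ and $TG^k$.

(b) By the minimax theorem, there is a probability vector $p$ with $V=\min_{\pi\in\Lambda}\sum_i\langle p,\bar v_i(\pi)\rangle$. Raise each coordinate to the next strictly larger multiple of $\varepsilon/(2K)$, obtaining $p'\in\mathcal P$. If $\pi'$ is the rule for $p'$, then

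$$V\le\sum_i\langle p',\bar v_i(\pi')\rangle\le\rho\Bigl\langle p',\sum_iv(i,x_i)\Bigr\rangle\le(1+\varepsilon)\rho\Bigl\|\sum_iv(i,x_i)\Bigr\|_\infty.\qquad\square$$

We record a consequence of (a). Suppose $N$ traces are independent and identically distributed. Fix a nonanticipative policy, its random seed, and all traces except that of session $i$. The induced $x_t$ for session $i$ then depends only on its first $t$ steps, so it is produced by a rule. Hence, for every $p\ge0$,

$$\|p\|_1\,\mathbb E\,T\ge N\inf_{\text{rules }\pi}\mathbb E\langle p,\bar v_1(\pi)\rangle.\tag{EC.1}$$

### EC.1.2. One class

*Proof of Proposition 4.2.* All plans pay the same work and memory charges on active steps, apart from rebuilds. Consider a gap whose full memory charge is $uc$. By (3.1), the rebuild price equals $c$ throughout the gap and at the next active step. Every plan pays either the full memory charge or a rebuild, so it pays at least $c\min\{u,1\}$.

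The rule pays $uc$ if $\zeta\ge u$, and at most $(1+\zeta)c$ otherwise. For $u\le1$ its expected payment is at most

$$\frac c{\mathrm e-1}\Bigl(\int_0^u(1+\zeta)\mathrm e^\zeta d\zeta+u(\mathrm e-\mathrm e^u)\Bigr)=\frac{\mathrm e}{\mathrm e-1}\,uc.$$

For $u>1$, the bound for $u=1$ applies. Summing over gaps proves the claim. $\square$

### EC.1.3. Several classes

*Proof of Theorem 4.3.* Put $f(u)=Q(\theta u)/Q(\theta)$ and $u_{t,k}=b_{t,k}/c_{t,k}$. The function $f$ is convex and increasing, with $f(0)=0$ and $f(1)=1$. With $a_t=0$, no $y_{t,k}$ with $k\ge1$ exceeds its previous value. By continuity and induction, $a_t$ is well defined, $\sum_{k\ge1}y_{t,k}\le1$, and $u_{t,k}\in[0,1]$.

Again by induction, the session is in class $k$ at step $t$ with probability $y_{t,k}$, and it enters that class with probability $(y_{t,k}-y_{t-1,k})^+$.

**Step 1: Every plan costs at least $\sum_ta_t$.** A stay in class $k$ from $t_0$ to $t_1$ costs

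$$c_{t_0-1,k}+\sum_{t=t_0}^{t_1}(s_{t,k}+c_{t,k}-c_{t-1,k})=c_{t_1,k}+\sum_{t=t_0}^{t_1}s_{t,k}.$$

By (4.2), $\sum_{t=t_0}^{t_1}(a_t-s_{t,k})\le b_{t_1,k}-b_{t_0-1,k}\le c_{t_1,k}$. So the stay costs at least the sum of $a_t$ over its steps. The stays cover all active steps, and $a_t=0$ on the others.

**Step 2: A potential that pays for growth.** Write $f(u)=\sum_{j\ge2}\alpha_ju^j$, where $\alpha_j=\theta^j/(j\cdot j!\,Q(\theta))$. Define $\Psi(u)=\sum_{j\ge2}\alpha_ju^j/(j-1)$. On $[0,1]$,

$$u\Psi'-\Psi=f,\qquad \Psi'\ge f,\qquad f'+\Psi'=\theta f+\frac{\theta^2u}{Q(\theta)}.\tag{EC.2}$$

The first two relations hold term by term. For the third, $f'+\Psi'=\sum_{j\ge2}\alpha_j\frac{j^2}{j-1}u^{j-1}$, while $4\alpha_2=\theta^2/Q(\theta)$ and $\alpha_{j+1}(j+1)^2/j=\theta\alpha_j$.

Fix a class and drop its index. Let $\Phi_t=c_t\Psi(u_t)\ge0$ and $\Phi_0=0$. Convexity of $\Psi$ gives $\Psi(u)\ge\Psi'(u_t)u-f(u_t)$ for all $u\ge0$, with equality at $u=u_t$. Applying this to $\Phi_t$ and $\Phi_{t-1}$ yields

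$$\Phi_t-\Phi_{t-1}\le\Psi'(u_t)(b_t-b_{t-1})-y_t(c_t-c_{t-1}).$$

This also holds at $t=1$, where $b_0=c_0=0$. Either $b_t-b_{t-1}=a_t-s_t$, or $b_t=0$ and $\Psi'(u_t)=0$. Since $\Psi'(u_t)\ge y_t$, in both cases

$$y_t(s_t+c_t-c_{t-1})+\Phi_t-\Phi_{t-1}\le\Psi'(u_t)\,a_t.\tag{EC.3}$$

The first term is the expected work and memory charge in this class.

**Step 3: Rebuilds.** There is no rebuild charge at $t=1$. For $t\ge2$ we have $b_t\le b_{t-1}+a_t$ and $c_t\ge c_{t-1}$, so $u_t-u_{t-1}\le a_t/c_{t-1}$. By convexity of $f$, the expected rebuild charge is

$$c_{t-1}(y_t-y_{t-1})^+\le f'(u_t)\,a_t.\tag{EC.4}$$

**Step 4: Sum over classes and steps.** Let $\bar u$ be the average of $u_{t,1},\dots,u_{t,K}$. Jensen's inequality gives $f(\bar u)\le1/K$, which means $\theta\bar u\le z$. By (EC.2),

$$\sum_k(f'+\Psi')(u_{t,k})\le\theta+\frac{\theta Kz}{Q(\theta)}=\theta\Bigl(1+\frac z{Q(z)}\Bigr)=U_K.$$

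Summing (EC.3) and (EC.4) bounds the expected cost by $U_K\sum_ta_t$. Step 1 completes the comparison.

Finally, $Q(x)\sim\mathrm e^x/x$ by l'Hôpital's rule. Hence $z\sim\ln\ln K$, and $Q(\theta)=Kz\ln K$ gives $\theta-\ln\theta=\ln K+\ln\ln K+\ln z+o(1)$. Thus $\theta=\ln K+(2+o(1))\ln\ln K$, and $U_K=\theta+O(1)$. $\square$

### EC.1.4. Routing without gaps

We use the following result of Bansal et al. (2015). An algorithm on the real line sees a nonnegative convex function $F_t$, moves to a point $\xi_t$, and pays $F_t(\xi_t)+R|\xi_t-\xi_{t-1}|$ for a fixed $R>0$. There is an online algorithm whose total cost is at most twice that of any trajectory with the same starting point.

The result also applies to piecewise linear convex functions on an interval. Extend them steeply outside the interval and project the algorithm's points back onto it.

*Proof of Proposition 4.4.* Round each $\lambda_k$ up to a power of two, losing a factor of $2$. Let $g$ be the lower convex envelope of the points $(\lambda_k,\gamma_k)$ on $[\lambda_{\min},\lambda_{\max}]$. Its vertices are classes, and consecutive vertices $\lambda<\lambda'$ satisfy $\lambda'\le2(\lambda'-\lambda)$. Put $F_t(\xi)=w_t\xi+m_tg(\xi)$.

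Divide the trace into phases. A phase starting at $t_0$ sets $R=r_{t_0}$ and lasts while $r_t\le2R$. In each phase, run the algorithm above from $\lambda_{\min}$. Round $\xi_t$ to one of its two neighboring vertices by comparing its interpolation weight with a uniform threshold drawn once per phase.

The expected work and memory charge is then $F_t(\xi_t)$. A move of length $d$ between $\lambda$ and $\lambda'$ causes a switch with probability $d/(\lambda'-\lambda)$, at cost at most $2R\lambda'$. Its expected cost is at most $4Rd$, and longer moves are bounded by splitting them at vertices. The phase therefore costs at most $R\lambda_{\min}$ plus eight times the cost of any trajectory.

Given a plan $x$, take the trajectory $\xi_t=\lambda_{x_t}$. Then $F_t(\xi_t)$ is at most the plan's work and memory charge at step $t$. Using $|\lambda-\lambda'|\le\lambda+\lambda'$, the movement cost is at most $R(2\lambda_{x_{t_0}}-\lambda_{\min})$ plus twice the plan's rebuild charges in the phase after $t_0$. So the phase costs at most $16R\lambda_{x_{t_0}}$ plus $16$ times the plan's cost in the phase.

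The values $R$ more than double between phases. Over the phases that start within one stay in class $k$ ending at $t_1$, the terms $R\lambda_k$ sum to at most $2\lambda_kr_{t_1}$. By (3.1), this is at most twice the cost of the stay. The total factor is $2(16+32)=96$. $\square$

## EC.2. Proofs for the sample-and-pace policy

### EC.2.1. Two preliminary bounds

**Lemma EC.1.** *Let $X$ be a sum of independent variables in $[0,b]$, with mean $m$. For $y\ge0$, each of the events $X>(1+\varepsilon)m+y$ and $X<(1-\varepsilon)m-y$ has probability at most $\mathrm e^{-\varepsilon y/b}$. The expected maximum of $d$ such sums, each with mean at most $m$, is at most $(1+\varepsilon)m+(b/\varepsilon)\ln d$.*

*Proof.* Convexity gives $\mathbb E\,\mathrm e^{\pm\varepsilon X/b}\le\exp((\mathrm e^{\pm\varepsilon}-1)m/b)\le\exp((\pm\varepsilon+\varepsilon^2)m/b)$. Markov's inequality gives the two tails. For the maximum, bound its exponential by the sum of the $d$ exponentials and apply Jensen's inequality. $\square$

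By (3.2), every coordinate of a usage vector lies in $[0,H/n]$. Let $d_i=\min_x\|v(i,x)\|_1$. Evaluating an optimal mixture in (4.1) shows that

$$\sum_id_i\le2KV.\tag{EC.5}$$

**Lemma EC.2.** *If $n\ge2$, the sweep completes any set $I$ of new or partly served sessions within $H+2H\sum_{i\in I}d_i$ epochs.*

*Proof.* Call the minimum of (5.1) the size of an active step. Take a plan attaining $d_i$, and let $x_t=k$. By (3.1), $r_{t-1,k}+w_{t,k}$ is at most the total work of the stay containing $t$, including its initial rebuild. So each active step of session $i$ has size at most $d_i$, and all sizes total at most $H\sum_{i\in I}d_i$.

In an epoch in which no step is held, every unfinished session in $I$ advances. There are at most $H$ such epochs. If a step offered to class $k$ is held, each endpoint $e$ of that class has at least half of one resource budgeted. The steps executed at $e$ then have total size at least $\frac12B_e/B^k=\frac12G_e/G^k$. Summing over the class, the epoch removes total size at least $1/2$. $\square$

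### EC.2.2. The performance guarantee

*Proof of Theorem 5.2.* Each planning step uses only completed traces, and capacities are checked before execution. The policy is therefore nonanticipative and feasible. A session that is not set aside finishes within its stage's $\tau_\ell+H-1$ epochs, and the sweep finishes the others.

**Step 1: The sample predicts the next stage.** Fix a session $i$ and condition on its stage being $\ell\ge1$. Every other session is in stage $\ell$ with probability $q_\ell$, and in an earlier stage with the same probability.

Fix a rule in $\Lambda$ and a coordinate. Let $X$ and $X'$ be the sums of that coordinate of $\bar v$ over the other stage-$\ell$ sessions and over $I_{<\ell}$. They have a common mean $m$. By Lemma EC.1 and a union bound over $4K|\Lambda|$ events, with probability at least $1-\varphi$ we have $X\le(1+\varepsilon)m+\beta$ and $X'\ge(1-\varepsilon)m-\beta$ for all rules and coordinates.

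On this event $X\le\frac{1+\varepsilon}{1-\varepsilon}(X'+2\beta)$. Averaging over $\mu_\ell$ gives

$$\frac1{\tau_\ell}\Bigl\|\sum_{i'\ne i\text{ in stage }\ell}\bar v_{i'}(\mu_\ell)\Bigr\|_\infty\le\frac{1+\varepsilon}{(1-\varepsilon)(1+7\varepsilon)}\le\frac{1-2\varepsilon}{1+\varepsilon}.\tag{EC.6}$$

The last inequality is equivalent to $2\varepsilon\ge20\varepsilon^2-14\varepsilon^3$, which holds for $\varepsilon\le1/10$.

**Step 2: A session is rarely set aside.** Condition on stage numbers for which (EC.6) holds. This fixes $\mu_\ell$ and $\tau_\ell$. Define *nominal* loads by letting every session follow its drawn plan to the end, as if none were set aside. The loads actually proposed never exceed the nominal loads.

Fix an epoch and an endpoint $e$ of class $k$. The nominal execution load of the sessions other than $i$, divided by $B_e$, is a sum of independent variables in $[0,1/n]$. A session has home $e$ with probability $B_e/B^k$, and any given step falls in this epoch with probability at most $1/\tau_\ell$. The mean is therefore at most the left side of (EC.6). The same holds for memory, because $B_e/B^k=G_e/G^k$.

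By Lemma EC.1, each of these normalized loads exceeds $1-\varepsilon$ with probability at most $\mathrm e^{-\varepsilon^2n}\le\varphi/(2H)$. Session $i$ adds at most $1/n\le\varepsilon$. Its own draws are independent of the others and select at most $H$ endpoint–epoch pairs. So it is set aside with conditional probability at most $\varphi$. Including the failure of (EC.6), the probability is at most $2\varphi$.

**Step 3: Add the durations.** Each session belongs to stage $0$ with probability at most $\varphi$, so it enters some sweep with probability at most $3\varphi$. By Lemma EC.2 and (EC.5), the $J+1$ sweeps have expected total length at most

$$(J+1)H+2H\cdot3\varphi\cdot2KV=(J+1)H+12\varepsilon V.$$

Apply the mixture that is optimal for the whole batch to $I_{<\ell}$. Lemma EC.1 gives $\mathbb E\,V(I_{<\ell})\le(1+\varepsilon)q_\ell V+\beta$. Since $\sum_\ell q_\ell\le1$,

$$\sum_{\ell=1}^J\mathbb E[\tau_\ell+H-1]\le(1+7\varepsilon)\bigl((1+\varepsilon)V+3J\beta\bigr)+JH\le(1+9\varepsilon)V+6J\beta+JH.$$

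Adding the two bounds proves the theorem. $\square$

*Proof of Theorem 5.3.* Lemma 4.1(b), with Proposition 4.2 or Theorem 4.3, gives $V\le(1+\varepsilon)U_KT^\star$. Also $(1+21\varepsilon)(1+\varepsilon)\le1+25\varepsilon$. It remains to bound $\Delta$. We have

$$|\mathcal P|=\binom{\lfloor2K(1+1/\varepsilon)\rfloor}{2K}\le\bigl(\mathrm e(1+1/\varepsilon)\bigr)^{2K}\le(2/\varepsilon)^{4K}.$$

Hence $\ln(4K|\Lambda|/\varphi)\le(2+4K)\ln(2KH^2/\varepsilon)\le6K\varepsilon^2n$. So $\beta\le6\varepsilon KH$ and $\Delta\le(3+36\varepsilon K)JH$. $\square$

*Proof of Corollary 5.4.* (a) Let $V^\circ$ be the minimum of $\|\mathbb E\,\bar v_1(\mu)\|_\infty$ over mixtures of the added rules. By the minimax theorem, there is a probability vector $p$ at which each added rule has expected cost at least $V^\circ$.

No reachable state can recur, since paths have bounded length. Backward induction on the pair (state, previous class) therefore shows that one of the added rules minimizes expected cost among all rules. By (EC.1), $\mathbb E\,T'\ge NV^\circ$ for a batch of $N$ sessions. Lemma EC.1 gives $\mathbb E\,V\le(1+\varepsilon)NV^\circ+\beta$. Apply Theorem 5.2 conditionally on the traces, and use $(1+21\varepsilon)\beta\le\Delta$.

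(b) For each $p\in\mathcal P$, add the rule that keeps the cache through a gap if the forecast memory charge is at most the rebuild price, and evicts at once otherwise. With correct forecasts it pays $c\min\{u,1\}$ in the notation of EC.1.2, so it is $1$-competitive. Apply Lemma 4.1(b) and Theorem 5.2.

(c) Let $T_j$ be the length of round $j$, starting from an empty round. On the original fleet, the sessions that arrive during round $j$ can be served within $T_j+D$ consecutive epochs. Enlarging the capacities divides their usage by the same factor. Lemma 4.1 and Theorem 5.2 give

$$\mathbb E[T_{j+1}\mid\text{earlier rounds}]\le(1-\varepsilon)(T_j+D)+\Delta.$$

Induction yields $\mathbb E\,T_j\le(D+\Delta)/\varepsilon$. $\square$

## EC.3. Proofs of the lower bounds

*Proof of Theorem 6.1.* We construct prices and a random trace on which every rule is expensive relative to hindsight. We then choose capacities that turn this difference into a loss of throughput.

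**Step 1: The trace and the prices.** Fix integers $M\ge2$ and $L\ge2M$. Every step has $m_t=r_t=1$. We set $w_1=1$ and $w_t=0$ afterwards. Each turn is one active step. After each turn, draw an independent level $Y\in\{1,\dots,K+1\}$ with $\mathbb P(Y\ge k)=M^{1-k}$.

- If $Y=1$, a gap follows whose length is geometric on $\{1,2,\dots\}$ with mean $L$.
- If $2\le Y\le K$, a gap of length $L^Y$ follows.
- If $Y=K+1$, the session ends.

The levels are not shown to the scheduler. The expected number of turns is $M^K$. Set

$$\lambda_k=M^{k-1},\qquad\gamma_k=\lambda_k/L^k.$$

A stay in class $k$ then costs $\lambda_k$, plus rent $\gamma_k$ per step.

**Step 2: Every rule has expected cost at least $M^K$.** Consider a turn served in class $k$. Charge to it the rent that its stay incurs in the following gap. Charge also $\lambda_k$ if the stay contains no later turn. No cost is charged twice.

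Condition on the history through this turn and on the rule's randomness. If $Y\ge\max\{k,2\}$, then either the stay contains no later turn or it pays rent for at least $L^k$ steps. The charge is at least $\lambda_k$ in both cases. For $k\ge2$, the expected charge is therefore at least $\lambda_kM^{1-k}=1$.

For $k=1$ it remains to consider $Y=1$. Idle steps reveal nothing, so the rule continues the stay for some predetermined number $u\in\{0,1,\dots,\infty\}$ of idle steps. For the geometric gap $Z$, the expected charge is at least

$$\mathbb E\min\{Z,u\}/L+\mathbb P(Z>u)=1.$$

Every turn thus has conditional expected charge at least $1$.

**Step 3: A cheap plan in hindsight.** A *$k$-block* is a maximal run of turns separated only by gaps of level below $k$. A $1$-block is a single turn, and the session is one $(K+1)$-block. For $k\ge2$, a $k$-block consists of $N'$ blocks of level $k-1$, where $N'$ is geometric with mean $M$. Their interiors are identically distributed, and independent of each other and of $N'$.

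Attach to every turn an independent geometric variable $Z$ of mean $L$, used as its gap when $Y=1$. Give the turn the value $C_1=\min\{Z/L,1\}$. For $2\le k\le K$, give a $k$-block the value $C_k=\min\{\lambda_k,\sum C_{k-1}\}$, where the sum is over its sub-blocks.

Build a plan from the $K$-blocks downwards. For $k\ge2$, cover a $k$-block by one stay in class $k$ if $C_k=\lambda_k$, and otherwise pass to its sub-blocks. Within each $2$-block left uncovered, use class $1$ and keep the cache across a gap exactly when $Z\le L$. Evict in all remaining gaps.

The cost of this plan is at most $\sum C_K$ plus two further terms.

- There is one unit for each $2$-block. The expected number of $2$-blocks is $M^{K-1}$.
- There is rent in each class $k$ for turns and for gaps of level below $k$. By Wald's identity and $L\ge2M$, its expectation is at most
$$\gamma_kM^K\Bigl(1+\sum_{j=1}^{k-1}M^{1-j}L^j\Bigr)\le\gamma_kM^K\cdot3M(L/M)^{k-1}=M^K\cdot\frac{3M}L.$$

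Let $o_k=\mathbb E\,C_k/\lambda_k$. A session has $M$ blocks of level $K$ in expectation. The plan's expected cost is therefore at most

$$M^K\Bigl(o_K+\frac1M+\frac{3KM}L\Bigr).\tag{EC.7}$$

We have $o_1=1-(1-1/L)^L$. For real $y\ge0$, $\mathbb E\min\{N',y\}\le M(1-(1-1/M)^y)$, because the left side interpolates the concave right side linearly between integers. Put $\alpha=-M\ln(1-1/M)\ge1$. Jensen's inequality, conditional on $N'$, gives

$$o_k\le\mathbb E\min\{1,o_{k-1}N'/M\}\le o_{k-1}\bigl(1-\mathrm e^{-\alpha/o_{k-1}}\bigr).$$

Equivalently, $\alpha/o_k\ge F(\alpha/o_{k-1})$ for the continuous increasing function $F(s)=s/(1-\mathrm e^{-s})$. Iterating,

$$o_K\le\frac{\alpha}{F^{\circ(K-1)}(1/o_1)}.\tag{EC.8}$$

Let $L\to\infty$ and then $M\to\infty$. Since $1/o_1\to S_2$ and $\alpha\to1$, the right side tends to $1/S_{K+1}$. We can therefore fix $M$ and $L$ so that every rule costs more than $\rho'$ times the hindsight plan in expectation, for some $\rho'>\rho$.

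**Step 4: Truncation.** If the trace has more than $H$ steps, keep the first $H-1$ and make step $H$ active and last. A rule for truncated traces gives a rule for the original ones: follow it for $H-1$ steps, then serve each later turn in class $1$ and evict. This adds at most $2$ for each turn at step $H$ or later.

A hindsight plan for the original trace gives one for the truncated trace, at extra cost at most $2$ when truncation occurs. Both expected corrections tend to zero as $H\to\infty$, by dominated convergence.

Fix $H$ so large that $C_{\rm on}>\rho\,C_{\rm off}$. Here $C_{\rm on}$ is the infimum of the expected cost over rules, and $C_{\rm off}$ is the expected cost of the hindsight plan, both on truncated traces.

**Step 5: The fleet.** Let $W_k$ and $A_k$ be the expected work and memory-time of the hindsight plan in class $k$. For $\eta>0$, take one endpoint per class, with

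$$B^k=\nu(W_k+\eta/\lambda_k),\qquad G^k=\nu(A_k+\eta/\gamma_k).\tag{EC.9}$$

Choose $\nu$ large enough for scale $n$ and for Assumption 5.1. The vector $p$ corresponding to our unit prices has $\|p\|_1=\sum_k(\lambda_kB^k+\gamma_kG^k)=\nu(C_{\rm off}+2K\eta)$. By (EC.1), every nonanticipative policy satisfies

$$\mathbb E\,T\ge\frac{N\,C_{\rm on}}{\nu(C_{\rm off}+2K\eta)}.$$

A clairvoyant scheduler can label each session with its hindsight plan and run Algorithm 1 with the single rule that follows the label. Every coordinate of the expected usage is at most $1/\nu$, so the law of large numbers gives $\limsup_N\mathbb E\,V/N\le1/\nu$. By Theorem 5.2, $\limsup_N\mathbb E\,T^\star/N\le(1+21\varepsilon)/\nu$. Hence

$$\liminf_N\frac{\mathbb E\,T}{\mathbb E\,T^\star}\ge\frac{C_{\rm on}}{(1+21\varepsilon)(C_{\rm off}+2K\eta)},$$

which exceeds $\rho$ for small $\varepsilon$ and $\eta$. For a prescribed fleet with $K=1$, choose the units of work and memory so that its total capacities satisfy (EC.9) with $\nu$ large. $\square$

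*Proof of Theorem 6.2.* (a) and (b). Theorem 5.3 gives $\rho_K\le U_K$. In Theorem 6.1 each session needs a fixed positive amount of work, so $\mathbb E\,T^\star\to\infty$ and no additive constant can absorb the loss. Thus $\rho_K\ge S_{K+1}$, already for requirements that do not depend on the class. For $K=1$ the two bounds coincide. The statement without idle steps follows from Proposition 4.4, Lemma 4.1(b) and Theorem 5.2.

(c) For the upper bound, put $\delta=1/\ln\ln\kappa$. Reduce each $G_e$ by a factor of at most $1+\delta$, so that $G_e/B_e$ equals the smallest ratio times an integer power of $1+\delta$. This leaves at most $1+\ln\kappa/\ln(1+\delta)$ classes. By the accounting in Lemma 4.1(a), an optimal schedule on the original fleet induces plans whose usage on the reduced fleet is at most $(1+\delta)T^\star$. Lemma 4.1(b) and Theorems 4.3 and 5.2 give the ratio $(1+o(1))\ln\ln\kappa$.

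For the lower bound, use the preceding construction with $M=K$, $L=K^4$ and $\eta=C_{\rm off}/K^2$. Since $o_1\le1$, (EC.8) gives $o_K\le\alpha/S_K$. By (EC.7) and Steps 4 and 5, the ratio is at least $(1-o(1))\ln K$.

By (EC.9), both $\lambda_kB^k/\nu$ and $\gamma_kG^k/\nu$ lie in $[\eta,C_{\rm off}+\eta]$. So $G^k/B^k$ is within a factor $1+K^2$ of $\lambda_k/\gamma_k=L^k$, and these ratios differ by a factor of at most $K^{4K}(1+K^2)^2$. The largest $K$ for which this is at most $\kappa$ satisfies $\ln K\sim\ln\ln\kappa$. $\square$
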